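\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dhat}{\widehat{\mathcal{D}}_{n,p,m}}

\begin{document}

\title{A short proof of the minimax rate for testing large covariance matrices with missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each coordinate of $n$ independent Gaussian vectors in $\mathbb{R}^p$ is recorded with probability $a$ and lost otherwise. Butucea and Zgheib found the separation rate $(a^2n\sqrt p)^{-2\alpha/(4\alpha+1)}$ for testing the identity covariance matrix against a Sobolev-type ellipsoid of smoothness $\alpha$. We give a short, self-contained proof of their theorem. The upper bound follows from an estimate of one Frobenius norm. The lower bound correlates the coordinates in random disjoint pairs and adds these pairs one at a time, so that only a bivariate Gaussian integral is needed.

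The proof works for every $\alpha>0$ instead of $\alpha>1/2$, and it removes the condition $p=o((a^2n)^{4\alpha-1})$. We also give the exact form of a condition that is implicit in the original lower bound.
\end{abstract}

\section{Introduction}

Data sets with many variables are seldom complete, and every lost value makes correlations harder to detect. Butucea and Zgheib \cite{BZ} measured this loss in a Gaussian model. This paper gives an elementary proof of their main result, \cite[Theorem 1]{BZ}.

The model is as follows. The vectors $X_1,\dots,X_n$ are independent with law $\mathcal{N}_p(0,\Sigma)$, where $\Sigma=[\sigma_{ij}]$ has unit diagonal. The data are
\[
Y_{k,i}=\varepsilon_{k,i}X_{k,i},\qquad 1\le k\le n,\quad 1\le i\le p,
\]
where the $\varepsilon_{k,i}$ are Bernoulli variables with mean $a\in(0,1]$, independent of each other and of the $X_k$. We call $(Y_{k,i})_{k\le n}$ the $i$-th \emph{column}. We write $P_\Sigma$ for the law of the whole sample, and $\E_\Sigma$, $\Var_\Sigma$ for the corresponding mean and variance. The hypotheses are
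\[
H_0:\Sigma=I\qquad\text{and}\qquad H_1:\Sigma\in Q(\mathcal{F}(\alpha),\varphi),
\]
where $\alpha,\varphi>0$ and
\begin{align*}
\mathcal{F}(\alpha)&=\Big\{\Sigma>0:\ \sigma_{ii}=1\text{ for all }i,\ \ \frac1p\sum_{i<j}\sigma_{ij}^2|i-j|^{2\alpha}\le1\Big\},\\
Q(\mathcal{F}(\alpha),\varphi)&=\Big\{\Sigma\in\mathcal{F}(\alpha):\ \frac1p\sum_{i<j}\sigma_{ij}^2\ge\varphi^2\Big\}.
\end{align*}

Estimation of $\Sigma$ from incomplete vectors is studied in \cite{Lounici} and \cite{CaiZhang}. For complete vectors, tests of $H_0$ based on U-statistics are analysed in \cite{CZZ} and \cite{CaiMa}, and sharp rates over ellipsoids are obtained in \cite{BZsharp}. The upper bound in \cite{BZ} uses a central limit theorem and moment estimates, for whose proofs it refers to \cite{BZsharp}. The lower bound there puts random signs on a whole band of $\Sigma$, expands the inverse and the log-determinant to fourth order, and estimates the resulting sums of products of signs.

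We keep the test of \cite{BZ}, but bound both terms of its variance by the same Frobenius norm. For the lower bound we replace the band by a random matching with random signs. Such priors are not new: they were used for binary graphical models in \cite{CDKS} and \cite{DDK}. Detection of a hidden matching is also known as the broken sample problem, see \cite{BaiHsing}, \cite{EH} and \cite{JWX}, and matchings drawn within blocks appear in \cite{CGKK}. The closest of these works is \cite{JWX}, since each block of our mixture is a broken sample with unequal sample sizes. In these papers the second moment of the likelihood ratio is studied through the cycles formed by two matchings. We avoid that computation, and use none of their results, by leaving half of the possible partners unmatched. Every pair is then drawn from a large set, and the standard chain rule argument for the Kullback--Leibler divergence is enough.

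A test $\Delta$ is a function of the data with values in $[0,1]$, read as the probability of rejecting $H_0$. Its total error probability and the minimax total error probability are
\[
\gamma(\Delta)=\E_I\Delta+\sup_{\Sigma\in Q(\mathcal{F}(\alpha),\varphi)}\E_\Sigma(1-\Delta),
\qquad \gamma=\inf_\Delta\gamma(\Delta).
\]
A sequence $\widetilde\varphi$ is a minimax separation rate if $\gamma\to0$ when $\varphi/\widetilde\varphi\to\infty$ and $\gamma\to1$ when $\varphi/\widetilde\varphi\to0$.

Section~\ref{sec:test} bounds the moments of the test statistic, states the theorem and compares its hypotheses with those of \cite{BZ}. Section~\ref{sec:proofs} contains the remaining proofs. The Toeplitz and adaptive variants in \cite{BZ} are not treated here. Throughout, $\alpha$ is fixed, $n$ and $p$ tend to infinity, and $a$ and $\varphi$ may depend on them.

\section{Test for covariance matrices}\label{sec:test}

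\subsection{Test procedure and separation rate}

For an integer $1\le m\le p$, let $\mathcal{E}$ be the set of unordered pairs $\{i,j\}\subset\{1,\dots,p\}$ with $0<|i-j|<m$. Put
\[
W_k=(Y_{k,i}Y_{k,j})_{\{i,j\}\in\mathcal{E}},\qquad
U=\frac1{n(n-1)}\sum_{k\ne l}\langle W_k,W_l\rangle .
\]
In this notation, the statistic and the test of \cite{BZ} are
\[
\Dhat=\frac{U}{p\sqrt{2m}},\qquad \Delta_m(t)=\mathbf{1}(\Dhat>t).
\]
We write $S=\sum_{i<j}\sigma_{ij}^2$ and $S_m=\sum_{\{i,j\}\in\mathcal{E}}\sigma_{ij}^2$.

\begin{proposition}\label{prop:moments}
For $n\ge2$ and every covariance matrix $\Sigma$ with unit diagonal,
\[
\E_\Sigma U=a^4S_m,\qquad \Var_\Sigma U\le 4V(\E_\Sigma U+V),
\qquad\text{where } V=\frac5n\big(a^2\sqrt{pm}+a^4S\big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
The vector $W_k$ has mean $\mu=a^2(\sigma_{ij})_{\{i,j\}\in\mathcal{E}}$. Let $\Gamma$ be its covariance matrix and let $\xi_k=W_k-\mu$. In Hoeffding's decomposition
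\[
U=\|\mu\|^2+\frac2n\sum_k\langle\mu,\xi_k\rangle+\frac2{n(n-1)}\sum_{k<l}\langle\xi_k,\xi_l\rangle,
\]
the random terms are centered and uncorrelated. Hence $\E_\Sigma U=\|\mu\|^2=a^4S_m$ and, with $\|\cdot\|_F$ the Frobenius norm,
\[
\Var_\Sigma U=\frac4n\,\mu^\top\Gamma\mu+\frac{2\|\Gamma\|_F^2}{n(n-1)}
\le\frac{4\|\Gamma\|_F}{n}\Big(\|\mu\|^2+\frac{\|\Gamma\|_F}n\Big).
\]
It remains to show that $\|\Gamma\|_F\le nV$. We use Isserlis' formula
\[
\E_\Sigma (X_{1,i}X_{1,j}X_{1,u}X_{1,v})=\sigma_{ij}\sigma_{uv}+\sigma_{iu}\sigma_{jv}+\sigma_{iv}\sigma_{ju}
\]
and split $\sum_{e,f\in\mathcal{E}}\Gamma_{ef}^2$ according to the overlap of $e$ and $f$.
\begin{itemize}
\item If $e=f$, then $0\le\Gamma_{ef}\le3a^2$. These entries contribute at most $9a^4pm$.
\item If $e=\{i,j\}$ and $f=\{i,u\}$ with $j\ne u$, then $\Gamma_{ef}=a^3(\sigma_{ju}+(2-a)\sigma_{ij}\sigma_{iu})$. As $|\sigma_{iu}|\le1$, we get $\Gamma_{ef}^2\le5a^6(\sigma_{ju}^2+\sigma_{ij}^2)$. Any two of $i,j,u$ leave at most $2m$ values for the third, so the contribution is at most $5a^6\cdot2m\,(2S+2S)=40a^6mS$.
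\item If $e=\{i,j\}$ and $f=\{u,v\}$ are disjoint, then $\Gamma_{ef}=a^4(\sigma_{iu}\sigma_{jv}+\sigma_{iv}\sigma_{ju})$. Each $(e,f)$ arises from four quadruples $(i,j,u,v)$, so the contribution is at most $a^8\sum_{i\ne u}\sum_{j\ne v}\sigma_{iu}^2\sigma_{jv}^2=4a^8S^2$.
\end{itemize}
Since $m\le\sqrt{pm}$, the total is at most $25(a^2\sqrt{pm}+a^4S)^2$.
\end{proof}

As in \cite{BZ}, the bandwidth is chosen so that
\begin{equation}\label{eq:m}
D\le m^\alpha\varphi\le K^{-2\alpha}\qquad\text{for some constants } D>1,\ K>0,
\end{equation}
and we set $B=K(1-D^{-2})/\sqrt2$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$.

Upper bound: suppose that $m\le p$ satisfies \eqref{eq:m} and that
\[
a^2n\sqrt p\,\varphi^{2+\frac1{2\alpha}}\to\infty .
\]
If $n\sqrt p\,t/a^2\to\infty$ and $t\le c\,a^4\varphi^{2+\frac1{2\alpha}}$ for a constant $c<B$, then $\gamma(\Delta_m(t))\to0$.

Lower bound: suppose that $a^2n\ge1$ and that
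\[
a^2n\sqrt p\,\varphi^{2+\frac1{2\alpha}}\to0 .
\]
If $p\varphi^{1/\alpha}$ is bounded away from $0$, or more generally if $a^2n\varphi^2\to0$, then $\gamma\to1$.
\end{theorem}

The theorem is proved in Section~\ref{sec:proofs}. The words ``more generally'' are justified by the identity $a^2n\sqrt p\,\varphi^{2+1/(2\alpha)}=a^2n\varphi^2\,(p\varphi^{1/\alpha})^{1/2}$.

\subsection{Range of validity}

The upper bound in \cite{BZ} assumes in addition that $\alpha>1/2$, $\varphi\to0$, $m\to\infty$ and $m/p\to0$. The lower bound there assumes $\alpha>1/2$, $a^2n\to\infty$ and $p=o((a^2n)^{4\alpha-1})$.

The last condition of Theorem~\ref{thm:main} needs a comment. In \cite{BZ}, the requirements \eqref{eq:m} and $m/p\to0$ force $p\varphi^{1/\alpha}\to\infty$. This is not repeated in the statement of the lower bound. It is implicit in the proof, which fills a number of diagonals of order $\varphi^{-1/\alpha}$ in a $p\times p$ matrix, and it is explicit in \cite[Theorem 3]{BZsharp}. The next proposition shows that our weaker condition is necessary. Thus Theorem~\ref{thm:main} covers every case in which the lower bound printed in \cite{BZ} is true.

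\begin{proposition}\label{prop:necessary}
If $\gamma\to1$, then $a^2n\varphi^2\to0$. If $a^2n\varphi^2\to\infty$, then $\gamma\to0$.
\end{proposition}

This proposition is not used in the proof of Theorem~\ref{thm:main}. It is proved at the end of Section~\ref{sec:proofs}.

\begin{remark}
Take $a=1/2$, $\alpha=1$, $p=\lfloor n^{1/4}\rfloor$ and $\varphi=n^{-1/2}\ln n$. The printed hypotheses of the lower bound in \cite{BZ} hold, yet $\gamma\to0$ by Proposition~\ref{prop:necessary}. So the implicit condition cannot simply be left out.
\end{remark}

For $a^2n\ge1$, the two results together give the minimax separation rate
\[
\widetilde\varphi=\min\Big\{(a^2n\sqrt p)^{-\frac{2\alpha}{4\alpha+1}},\ (a^2n)^{-\frac12}\Big\}.
\]
Indeed, the lower bound applies when $\varphi/\widetilde\varphi\to0$. When $\varphi/\widetilde\varphi\to\infty$, we may assume $\varphi\le1$, as otherwise $H_1$ is empty. We then use the upper bound with $m=\lceil(2/\varphi)^{1/\alpha}\rceil$ if this integer is at most $p$, and Proposition~\ref{prop:necessary} if it is not. The minimum equals the rate of \cite{BZ} exactly when $a^2n\le p^{2\alpha}$.

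\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Upper bound.}
Under $H_0$ we have $S=0$, so Proposition~\ref{prop:moments} and Chebyshev's inequality give
\[
P_I(\Dhat>t)\le\frac{50a^4}{n^2p\,t^2}\to0 .
\]
Under $H_1$ we have $S-S_m\le pm^{-2\alpha}\le D^{-2}p\varphi^2\le D^{-2}S$, so that $S_m\ge(1-D^{-2})S$. Also $S\ge p\varphi^2$ and $\sqrt m\le K^{-1}\varphi^{-1/(2\alpha)}$. It follows that $\E_\Sigma\Dhat\ge Ba^4\varphi^{2+1/(2\alpha)}\ge(B/c)\,t$ and that
\[
\frac{V}{\E_\Sigma U}\le\delta:=\frac5{1-D^{-2}}\Big(\frac1{Ka^2n\sqrt p\,\varphi^{2+1/(2\alpha)}}+\frac1n\Big)\to0 .
\]
By Chebyshev's inequality again, uniformly over $H_1$,
\[
P_\Sigma(\Dhat\le t)\le P_\Sigma\Big(U\le\frac cB\,\E_\Sigma U\Big)\le\frac{4\delta(1+\delta)}{(1-c/B)^2}\to0 .
\]

\medskip\noindent\textbf{Lower bound.}
\emph{Step 1: the prior.} The hypotheses imply $\varphi\to0$. Put
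\[
\rho=2\varphi,\qquad T=\big\lfloor\min(p/12,\ \rho^{-1/\alpha}/3)\big\rfloor .
\]
Eventually $\rho<1$ and $T\ge1$, and $p/T=O(1+p\varphi^{1/\alpha})$. Form $\lfloor p/(3T)\rfloor$ disjoint blocks of $3T$ consecutive indices. In each block, call the first $2T$ indices \emph{left} and the last $T$ \emph{right}. List all the right indices as $j_1,\dots,j_q$, and note that $q\ge p/3-T\ge p/4$.

For $s=1,\dots,q$ in turn, draw $i_s$ uniformly from the set $A_s$ of left indices in the block of $j_s$ that have not yet been drawn. Independently, draw $r_s$ uniformly from $\{-\rho,\rho\}$. We always have $|A_s|\ge T$. Let $\Sigma$ have unit diagonal, entries $\sigma_{i_sj_s}=\sigma_{j_si_s}=r_s$, and zeros elsewhere.

The eigenvalues of $\Sigma$ are $1$ and $1\pm\rho$, and $S=q\rho^2\ge p\varphi^2$. Each row has at most one nonzero entry off the diagonal, and this entry satisfies $\sigma_{ij}^2|i-j|^{2\alpha}\le\rho^2(3T)^{2\alpha}\le1$. So the ellipsoid constraint holds, even for every leading principal submatrix, and $\Sigma\in Q(\mathcal{F}(\alpha),\varphi)$.

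Write $\E_\pi$ for the average over the draws, and let $P_\pi=\E_\pi P_\Sigma$. Bounding the maximal type II error from below by its average, and applying Pinsker's inequality \cite[Lemma 2.5]{Tsybakov}, we get
\begin{equation}\label{eq:pinsker}
\gamma\ge1-\tfrac12\|P_\pi-P_I\|_1\ge1-\sqrt{\KL(P_\pi,P_I)/2},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence.

\medskip\noindent\emph{Step 2: one pair.}
Let $g_r$ be the density of a pair of standard normal variables with correlation $r$, relative to $\mathcal{N}_2(0,I)$. We recall the classical identity
\begin{equation}\label{eq:gauss}
\int g_rg_{r'}\,d\mathcal{N}_2(0,I)=\frac1{1-rr'},\qquad |r|,|r'|<1 .
\end{equation}
To check it, rotate the plane by $45$ degrees, so that the coordinates become independent with variances $1+r$ and $1-r$. The first coordinate contributes the factor
\[
\Big[(1+r)(1+r')\Big(\frac1{1+r}+\frac1{1+r'}-1\Big)\Big]^{-1/2}=(1-rr')^{-1/2},
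\]
and the second contributes the same factor.

The correlation affects a pair of observations only when neither is missing. The likelihood ratio of columns $i$ and $j$, for correlation $r$ against correlation $0$, is therefore
\[
\ell^{\,r}_{ij}=\prod_{k:\ Y_{k,i}Y_{k,j}\ne0}g_r(Y_{k,i},Y_{k,j}).
\]
Under $P_I$ the columns are independent. Integrating $\ell^{\,r}_{ij}$ over either of its two columns gives $1$, because the law of the other does not depend on $r$. With \eqref{eq:gauss}, this yields
\[
\E_I\big(\ell^{\,r}_{ij}\ell^{\,r'}_{i'j}\big)=1\quad\text{for } i\ne i',
\qquad
\E_I\big(\ell^{\,r}_{ij}\ell^{\,r'}_{ij}\big)=\Big(1-a^2+\frac{a^2}{1-rr'}\Big)^n .
\]
Fix the first $s-1$ draws, and let $\bar\ell_s$ be the average of $\ell^{\,r}_{ij_s}$ over $i\in A_s$ and $r=\pm\rho$. Expanding the square gives
\begin{equation}\label{eq:onestep}
\E_I\bar\ell_s^{\,2}=1+\frac\kappa{|A_s|},\qquad\text{where}\quad
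1+\kappa=\frac12\sum_{\pm}\Big(1+a^2\,\frac{\rho^4\pm\rho^2}{1-\rho^4}\Big)^n .
\end{equation}
Put $x=a^2n\rho^2/(1-\rho^4)$. By hypothesis $\rho^2\le x$ and $x\to0$. Hence $1\le1+\kappa\le e^{x\rho^2}\cosh x\le e^{3x^2/2}$, and $\kappa=O(a^4n^2\varphi^4)$.

\medskip\noindent\emph{Step 3: adding the pairs one at a time.}
Let
\[
L_s=\prod_{h\le s}\ell^{\,r_h}_{i_hj_h},\qquad M_s=\E_\pi L_s ,
\]
so that $M_0=1$ and $M_q=dP_\pi/dP_I$. The variable $M_s$ depends only on the left columns and on columns $j_1,\dots,j_s$. Integrating out column $j_s$ turns it into $M_{s-1}$. Thus $(M_s)$ is a positive martingale under $P_I$. From $\ln M_q\le\sum_s(M_s/M_{s-1}-1)$ we obtain
\[
\KL(P_\pi,P_I)=\E_I(M_q\ln M_q)\le\sum_{s=1}^q\Big(\E_I\frac{M_s^2}{M_{s-1}}-1\Big).
\]
Now $M_s=\E_\pi(L_{s-1}\bar\ell_s)$, so the Cauchy--Schwarz inequality gives
\[
\frac{M_s^2}{M_{s-1}}\le\E_\pi\big(L_{s-1}\bar\ell_s^{\,2}\big).
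\]
Once the first $s-1$ draws are fixed, $L_{s-1}$ involves only columns that are already matched, and $\bar\ell_s$ only columns that are not. They are therefore independent under $P_I$, and $\E_IL_{s-1}=1$. By \eqref{eq:onestep}, $\E_I(M_s^2/M_{s-1})\le1+\kappa/T$. Summing over $s$,
\[
\KL(P_\pi,P_I)\le\frac{p\kappa}T=O\Big((a^2n\varphi^2)^2+\big(a^2n\sqrt p\,\varphi^{2+\frac1{2\alpha}}\big)^2\Big)\to0,
\]
and \eqref{eq:pinsker} gives $\gamma\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
Take $m=p$ and $Z=nU/(a^2p)$. The mean $z=a^2nS/p$ of $Z$ is $0$ under $H_0$ and at least $a^2n\varphi^2$ under $H_1$. Proposition~\ref{prop:moments} gives
\[
\Var_\Sigma Z\le100(1+z)(1+z/n).
\]
If $a^2n\varphi^2\to\infty$, the total error probability of $\mathbf{1}(Z>a^2n\varphi^2/2)$ tends to $0$ by Chebyshev's inequality. This is the second assertion.

For the first, suppose that $a^2n\varphi^2\ge b>0$ along a subsequence. Let $R$ be a large constant, let $n\ge R$, and put $Z_R=\max(-R,\min(Z,R))$. If $z\le R/2$, then
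\[
|Z_R-Z|\le(|Z-z|-R/2)_+\le\frac{(Z-z)^2}{2R},
\qquad\text{so}\qquad |\E_\Sigma Z_R-z|\le\frac{100(1+z)}R .
\]
If $z>R/2$, then $P_\Sigma(Z<z/2)\le2400/R\le1/10$, so $\E_\Sigma Z_R\ge R/8$. For $R$ large enough in terms of $b$, we thus have $\E_IZ_R\le b/4$, and $\E_\Sigma Z_R\ge b/2$ throughout $H_1$. Along the subsequence, the test $(1+Z_R/R)/2$ has total error probability at most $1-b/(8R)$. Hence $\gamma$ does not tend to $1$.
\end{proof}

\end{document}
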